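# Pooling Mixed Samples for Safe Weighting in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing control units into a synthetic treated group has been proposed as a way to reduce the variance of inverse probability weighting (IPW) under weak overlap. The method requires the analyst to select one mixing proportion. We ask what happens when several mixed samples are instead *pooled* by adding their log-likelihoods. For the effect on the treated, with a logistic propensity score and linear outcome regressions, we obtain three results. First, a pool is *safe*, meaning never less efficient than IPW, if and only if its weights are proportional to the expected numbers of plays in a fair coin-tossing game whose initial fortune is at most the treated fraction $\pi$. Every pool that does not come from a game, including every single positive mixing proportion, can be worse than IPW by an arbitrarily large factor. Second, when only the treated group is mixed, the safe pools are exactly the geometric ladders $\delta=0,1-\pi,1-\pi^2,\dots$. Along the ladder the variance decreases to the efficiency bound, and the limit is entropy balancing. Third, with Gaussian covariates and a logit whose standard deviation $s$ diverges, removing a fixed share of the excess variance of IPW takes order $s$ mixed samples, and order $s^2$ if the pool must be safe. The first result rests on an exact worst-case comparison of maximum likelihood with every smooth proper scoring rule.

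## 1 Introduction

Weighting by the propensity score (Rosenbaum and Rubin, 1983) is a standard way to remove measured confounding. Its precision deteriorates when the treated and control groups overlap poorly. Trimming (Crump et al., 2009) and overlap weights (Li et al., 2018) restore precision by changing the target population. Augmented estimators can be guaranteed to improve on IPW, by adding outcome regressions or extra terms in the propensity model (Tan, 2010; Rotnitzky et al., 2012).

A further group of methods keeps the estimand and the model and changes only the fitting criterion. It includes entropy balancing (Hainmueller, 2012), the just-identified covariate balancing propensity score (Imai and Ratkovic, 2014), tailored scoring rules (Zhao, 2019; Plaud et al., 2026) and navigated weighting (Katsumata, 2020). Jang, Kim and Lee (2024) fit the propensity score on a *mixed* sample, in which a proportion $\delta$ of the treated group is replaced by controls. Their Mixed IPW (MIPW) estimator performs well in simulations, and they leave a theoretical guarantee open. Within this group, the strongest guarantee we know is that of Zhao and Percival (2017): entropy balancing attains the efficiency bound when the logit and both outcome regressions are linear.

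In this article, we ask why one mixed sample should be selected at all. Every mixed sample yields a log-likelihood for the same parameter, so these log-likelihoods can be added. We determine which weighted sums are guaranteed to improve on IPW.

The answer has three parts. First, we go from the comparison of two criteria in Zhao and Percival (2017) to the exact worst-case performance of every smooth proper scoring rule. Only class-weighted logistic likelihoods and their limits qualify as safe. Second, we show that a pool reproduces such a likelihood exactly when it describes a fair game. This identifies all safe pools and the best safe pool of each size. Third, we count the mixed samples needed under weak overlap.

Some ingredients are known. The telescoping behind the forward half of Theorem 1 is the chain rule for mutual information. For the infinite ladder with $\pi=1/2$, its population version is Topsøe's (2000) expansion of the Kullback–Leibler divergence in Jensen–Shannon divergences. Chains of intermediate distributions are used in density-ratio estimation (Rhodes et al., 2020; Chehab et al., 2023). The convergence of heavily weighted logistic regression to a maximum entropy fit is due to Owen (2007) and Fithian and Hastie (2013). To our knowledge, the converse half of Theorem 1 and Theorems 2–4 are new.

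Section 2 fixes notation and defines safety. Section 3 introduces pooling and classifies the safe pools. Section 4 studies Gaussian designs under strong and weak overlap, and Section 5 gives an exact numerical example. Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Notations and Problem Setup

We observe $N$ independent copies of $(Y,Z,X)$, where $Z$ is binary, $Y=Y(Z)$, and $X\in\mathbb R^{d+1}$ includes an intercept. Let $e=P(Z=1\mid X)$ be the propensity score and $r=e/(1-e)$ its odds. Write
$$\pi=P(Z=1),\qquad \rho=\frac{\pi}{1-\pi},\qquad E_1=E[\,\cdot\mid Z=1].$$
Let $m_z$ and $v_z$ be the mean and variance of $Y(z)$ given $X$, and put $m=m_0-E_1m_0$. The estimand is the average treatment effect on the treated (ATT), $\tau=E_1[Y(1)-Y(0)]$. Let $\mathcal L$ be the space of linear functions of $X$.

**Definition 1 (Linear Design).** A distribution is a *linear design* if:

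1. $(Y(1),Y(0))$ is independent of $Z$ given $X$;
2. $r=\exp(\beta_0^TX)$ and $m_0,m_1\in\mathcal L$;
3. $E[XX^T]$ is nonsingular, $E\exp(c|X|)<\infty$ for all $c$, $EY(z)^4<\infty$, and $E[v_0+v_1]>0$.

Propensity scores need not be bounded away from 0 or 1. The simulations in Section 4.1 of Jang et al. (2024) are linear designs. The efficiency bound of Hahn (1998) is
$$V^*=\pi^{-2}E\big[e\,v_1+e\,r\,v_0+e\,(m_1-m_0-\tau)^2\big].$$

### 2.2 Comparing Fitting Criteria Through Their Kernels

Put $r_\beta=\exp(\beta^TX)$ and $D_\beta=Z-(1-Z)r_\beta$. Given a positive function $k$, called the *kernel*, let $\hat\beta$ solve
$$\sum_i k(r_{\beta,i})\,D_{\beta,i}\,X_i=0, \tag{1}$$
and define
$$\hat\tau_k=\frac{\sum_iZ_iY_i}{\sum_iZ_i}-\frac{\sum_i(1-Z_i)r_{\hat\beta,i}Y_i}{\sum_i(1-Z_i)r_{\hat\beta,i}}. \tag{2}$$
A kernel may depend on the treated fraction, in which case it is evaluated at the sample fraction $\hat\pi$. We require it to be continuously differentiable in $(r,\pi)$. It and its first derivatives must be bounded by $C(r^C+r^{-C})$, locally uniformly in $\pi$.

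Maximum likelihood, and hence standard IPW, corresponds to $k=1/(1+r)$. Entropy balancing corresponds to $k=1$. A proper scoring rule with convex generator $F$ (see Zhao, 2019) corresponds to $k=F''(e)\,e(1-e)^2$.

**Lemma 1 (Excess Variance).** *In a linear design, (1) has a consistent sequence of roots. For any such sequence, $\sqrt N(\hat\tau_k-\tau)$ is asymptotically normal with mean zero and variance $V(k)=V^*+\Delta(k)$, where*
$$\Delta(k)=\pi^{-1}E_1[(1+r)g_k^2],\qquad g_k=m-k(r)\ell_k, \tag{3}$$
*and $\ell_k$ is the unique element of $\mathcal L$ for which $E_1[g_kX]=0$.*

We write $V_{IPW}$ and $\Delta_{IPW}$ for the values at $k=1/(1+r)$.

**Definition 2 (Safety).** Fix $\pi$. The *worst-case ratio* of a kernel is $R(k)=\sup V(k)/V_{IPW}$, taken over linear designs of any dimension with treated fraction $\pi$. The kernel is *safe* if $R(k)\le1$.

## 3 Sample Pooling Methods

### 3.1 Pooling Strategy

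In the finite-sample formulas of this section, $\pi$ and $\rho$ denote their sample versions and $N_1=\sum_iZ_i$. Let $\hat H_1$ and $\hat H_0$ be the empirical covariate distributions of the two groups. For $\theta\in[0,1]$, put
$$\hat H_\theta=\theta\hat H_1+(1-\theta)\hat H_0,\qquad n_\theta(r)=1-\theta+\theta r/\rho .$$

A simple mixed distribution in the sense of Jang et al. (2024) is given by a *pair* $(\theta_1,\theta_0)$. Its treated group follows $\hat H_{\theta_1}$, its control group follows $\hat H_{\theta_0}$, and its treated fraction is $\pi$. Throughout, $0\le\theta_0<\theta_1\le1$, so the synthetic treated group is the one richer in treated units. With
$$\bar\theta=\pi\theta_1+(1-\pi)\theta_0,$$
the synthetic propensity score is $e^*_\beta=\pi n_{\theta_1}(r_\beta)/n_{\bar\theta}(r_\beta)$. The mixed log-likelihood is
$$L_{\theta_1,\theta_0}(\beta)=\pi\int\log e^*_\beta\,d\hat H_{\theta_1}+(1-\pi)\int\log(1-e^*_\beta)\,d\hat H_{\theta_0}.$$
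The pair $(1,0)$ is the original sample. For the pair $(1-\delta,0)$, solving the score equation and applying (2) gives exactly the MIPW estimator in Theorem 4 of Jang et al. (2024).

**Definition 3 (Pool).** A *pool* consists of finitely many distinct pairs $(\theta_{1j},\theta_{0j})$ with weights $\lambda_j>0$. Its estimator solves the score equation of $\sum_j\lambda_jL_{\theta_{1j},\theta_{0j}}$ and applies (2). Pairs and weights may be continuously differentiable functions of $\pi$. Pools with proportional weights are identified. A pool is *one-sided* if every $\theta_{0j}$ is zero.

**Lemma 2 (Kernel of a Mixed Sample).** *Let $G_\theta(r)=\theta(1-\theta)/n_\theta(r)$. Then $\nabla L_{\theta_1,\theta_0}=N_1^{-1}\sum_i\kappa(r_{\beta,i})D_{\beta,i}X_i$, where*
$$\kappa=G_{\bar\theta}-\pi G_{\theta_1}-(1-\pi)G_{\theta_0}=\frac{\pi(1-\pi)(\theta_1-\theta_0)^2\,r/\rho}{n_{\theta_0}\,n_{\bar\theta}\,n_{\theta_1}}. \tag{4}$$

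A pool therefore has kernel $\sum_j\lambda_j\kappa_j$. Since $n_\theta\ge\min(1,r/\rho)$, this kernel meets the requirements of Section 2.2.

The middle expression in (4) suggests reading a pair as a fair bet. A gambler with fortune $\bar\theta$ tosses a coin with heads probability $\pi$, and moves to $\theta_1$ on heads and to $\theta_0$ on tails.

**Definition 4 (Fair Game).** A *game* consists of a finite set $S\subset(0,1)$, an initial fortune $p\in S$, and a strategy. At each fortune $\theta\in S$, the strategy draws a pair from a fixed distribution on finitely many pairs with $\bar\theta=\theta$ and $\theta_0,\theta_1\in S\cup\{0,1\}$. The coin is then tossed. Play stops when the fortune reaches 0 or 1. The *pool of the game* weights each pair by the expected number of times it is played.

**Theorem 1 (Pooling Identity).** *The pool of a game with initial fortune $p$ has kernel $pb/(r+b)$, where $b=\rho(1-p)/p$. On every dataset, its log-likelihood is*
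$$\text{constant}-\frac{p}{N_1}\Big\{\sum_{i:Z_i=1}\log\Big(1+\frac{b}{r_{\beta,i}}\Big)+b\sum_{i:Z_i=0}\log\Big(1+\frac{r_{\beta,i}}{b}\Big)\Big\}. \tag{5}$$
*Conversely, if the kernel $k$ of a pool is such that $1/k$ is affine in $r$, then the pool is the pool of a game.*

Expression (5) is a logistic log-likelihood with weight $b$ on each control and offset $-\log b$. It is concave, although individual mixed log-likelihoods need not be. It has a unique maximizer exactly when ordinary logistic regression does, because weights and offsets do not affect separation (Albert and Anderson, 1984).

For example, take $\pi=1/2$. Play $(2/3,0)$ at fortune $1/3$, play $(1,1/3)$ at fortune $2/3$, and start from $p=1/3$. The two pairs are played $4/3$ and $2/3$ times on average. Pooling them in the ratio $2:1$ therefore reproduces logistic regression with doubled controls.

### 3.2 ATT Estimation with a Pool

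Let $k_b=1/(r+b)$ for $0\le b<\infty$, and let $k_\infty=1$. Standard IPW is $k_1$.

**Theorem 2 (Monotone Efficiency Gain).** *For every linear design there is a probability measure $\mu$ on $(0,1)$, supported between the essential infimum and supremum of $1-e$, such that*
$$\Delta(k_b)=\Delta_{IPW}\int\frac{\mu(dt)}{\{1+(b-1)t\}^2},\qquad 0\le b<\infty. \tag{6}$$
*Moreover, $\Delta_{IPW}=0$ if and only if $rm\in\mathcal L$. In every other design, $V(k_b)$ decreases strictly to $V^*$ as $b\to\infty$.*

The next theorem shows that no other criterion has even a bounded worst-case ratio.

**Theorem 3 (Classification of Safe Criteria).** *Fix $\pi\in(0,1)$. For every kernel,*
$$R(k)=\begin{cases}\max\{1,b^{-2}\}&\text{if $k$ is proportional to $k_b$ for some }b\in[0,\infty],\\ \infty&\text{otherwise.}\end{cases}$$
*In particular, a pool has a finite worst-case ratio if and only if it is the pool of a game. It is safe if and only if it is the pool of a game with initial fortune $p\le\pi$.*

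The lower bounds use only two bounded covariates, a constant treatment effect and homoscedastic errors. For a pool that is not a game, they hold even if $e$ is confined to an arbitrarily small interval around $\pi$.

The theorem also applies to criteria proposed without reference to mixing. Navigated weighting with a power $a>0$ has kernel $e^a(1-e)$, so $R=\infty$. The Beta family used by Zhao (2019) has kernels $e^{a_1}(1-e)^{a_2+1}$. Its only safe members are maximum likelihood, $(a_1,a_2)=(0,0)$, and the ATT loss, $(0,-1)$.

Some restriction on outcomes is unavoidable. If $m_0$ may be arbitrary, only multiples of $1/(1+r)$ are never worse than IPW (Supplementary Material C).

### 3.3 The Ladder-Based Method

The *ladder of depth $K$* pools the one-sided samples with
$$\delta_j=1-\pi^j,\qquad\lambda_j=\pi^{-j},\qquad j=0,\dots,K-1.$$
It is the pool of the game that starts at $\pi^K$ and stakes the entire fortune on every toss, a case of bold play (Dubins and Savage, 1965). Its control weight in (5) is
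$$B_K=\rho(\pi^{-K}-1)=1+\pi^{-1}+\dots+\pi^{-(K-1)}.$$

**Corollary 1 (Uniqueness and Optimality of the Ladder).**

1. *Every ladder is safe, and every other one-sided pool has $R=\infty$. In particular, $R=\infty$ for the MIPW estimator with any $\delta\in(0,1)$.*
2. *A safe pool with at most $K$ pairs has $b\le B_K$, with equality only for the ladder of depth $K$. Hence that ladder has the smallest variance among such pools, simultaneously in all linear designs.*
3. *If $e\le\bar e<1$ almost surely, the ladder satisfies $\Delta\le\Delta_{IPW}/\{1+(B_K-1)(1-\bar e)\}^2$.*

The first nontrivial ladder adds one sample, with $\delta=1-\pi$ and weight $1/\pi$. Its synthetic treated group is simply the whole dataset.

At the other end, suppose the treated covariate mean lies in the interior of the convex hull of the controls. The maximizer of (5) then converges to the maximum entropy fit as $b\to\infty$ (Fithian and Hastie, 2013). Entropy balancing is thus maximum likelihood on the infinite ladder of mixed samples.

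## 4 Studies in the Gaussian Design

The worst case in Theorem 3 is approached by specially constructed designs. We now consider the model simulated by Jang et al. (2024). After a rotation, $X=(1,U,W)$ with $(U,W)\sim N_d(0,I)$, and the logit depends only on the scalar $U$, with slope $s$. Write
$$m_0=\gamma_0+\gamma_1U+\gamma_2^TW,\qquad(\gamma_1,\gamma_2)\ne0.$$

### 4.1 Pooling under Strong Overlap

**Proposition 1 (Nearly Randomized Designs).** *Let $r=\rho_0\exp(sU)$ and $\pi_0=\rho_0/(1+\rho_0)$. As $s\to0$,*
$$\frac{\Delta(k)}{\Delta_{IPW}}\to\Big(\frac{\rho_0k'(\rho_0)}{\pi_0k(\rho_0)}\Big)^2,$$
*where the limiting kernel is evaluated at treated fraction $\pi_0$. The limit equals $\{(1+\pi_0)\delta/\pi_0-1\}^2$ for MIPW and $\pi_0^{2(K-1)}$ for the ladder of depth $K$.*

In this regime one well-chosen sample suffices, since $\delta=\pi_0/(1+\pi_0)$ removes the leading excess variance. MIPW is worse than IPW once $\delta$ exceeds twice that value. This agrees qualitatively with the U-shaped curves reported by Jang et al. (2024).

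### 4.2 Pooling under Weak Overlap

Now scale up the whole coefficient vector, so that $r=\exp\{s(U-u_0)\}$ with $u_0$ fixed and $s\to\infty$. The treated fraction tends to $\pi_\infty=1-\Phi(u_0)$, where $\Phi$ is the standard normal distribution function. Pools may depend on $s$ and on the outcome coefficients.

**Theorem 4 (Number of Mixed Samples Needed).**

1. *There are constants $C$ and $s_0$, depending only on $u_0$ and $d$, such that for $s\ge s_0$ every pool with $J$ pairs satisfies*
$$\Delta/\Delta_{IPW}\ge1-CJ/s.$$
2. *For each $\epsilon>0$, there are one-sided pools with $O(s)$ pairs such that $\limsup_{s\to\infty}\Delta/\Delta_{IPW}\le\epsilon$.*
3. *For pools of games with $\log b=s(s-u_0)+zs+o(s)$, where $z\in\mathbb R$ is fixed,*
$$\Delta/\Delta_{IPW}\to1-\Phi(z).$$
*Consequently, let $J_s=s^2/\log(1/\pi_\infty)$ and fix $\epsilon\in(0,1)$. The ratio tends to 1 for safe pools with at most $(1-\epsilon)J_s$ pairs, and to 0 for ladders of depth at least $(1+\epsilon)J_s$.*

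The excess variance is not negligible here. With a constant effect and error variance $\sigma^2$, the proof shows that $\Delta_{IPW}/V^*\sim\{\gamma_1^2s^2+|\gamma_2|^2\}/\sigma^2$.

Part 1 says that a single mixing proportion, even one chosen by an oracle, removes a vanishing share of this excess. The reason is that one mixed sample emphasizes a band of large logits of bounded width, whereas the variance comes from a band of width of order $s$. The theorem concerns asymptotic variances, with $N\to\infty$ taken first. It does not contradict the finite-sample gains that Jang et al. (2024) observe at $s=3$ and $N=1000$.

## 5 Exact Numerical Exercise

Let $e$ be uniform on $\{1/4,1/2,3/4\}$, so that $\pi=1/2$. Let $\xi$ be an independent random sign, and take $X=(1,\log r,\xi,\xi e)$. Consider $m=\xi f$, where $f$ is affine in $e$, and let $f_i$ and $q_i$ be the values of $f$ and $1/k$ at the three levels of $e$.

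The treated probabilities of these levels are $(1/6,1/3,1/2)$. By symmetry and $E_1[g_kX]=0$, the residual $g_k$ is $\xi$ times a multiple of $(6,-6,2)$. The multiple is fixed by requiring $(m-g_k)/k\in\mathcal L$, which gives
$$\Delta(k)=80\left(\frac{q_1f_1-2q_2f_2+q_3f_3}{6q_1+12q_2+2q_3}\right)^2 .$$

| Estimator | $m=\xi$ | $m=4\xi(1-e)$ |
|---|---|---|
| IPW | 0.0889 | 0 |
| MIPW, $\delta=1/3$ | 0.0561 | 0.2246 |
| MIPW, $\delta=1/2$ | 0.0617 | 0.5556 |
| MIPW, $\delta=3/4$ | 0.0922 | 1.3443 |
| MIPW, $\delta=7/8$ | 0.1180 | 1.8526 |
| Ladder, $K=2$ | 0.0222 | 0 |
| Ladder, $K=3$ | 0.0056 | 0 |
| Ladder, $K=4$ | 0.0014 | 0 |

*Table 1: Excess variance $\Delta$ for two linear outcomes.*

Used alone, the samples $\delta=3/4$ and $\delta=7/8$ are worse than IPW for both outcomes. Added to the ladder, each divides the excess variance of the first outcome by four and leaves that of the second at zero.

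## 6 Discussion

### 6.1 Future Work

Our variance comparisons are first-order and assume a correct logistic model. They do not cover the resampling version of mixing, mixed entropy balancing, or designs whose weights have infinite variance. In linear designs a finite ladder approaches the asymptotic variance of entropy balancing and cannot improve on it. Whether an intermediate depth is preferable in finite samples remains open. The classification also uses designs with two covariates, and we have not determined the safe kernels for a single covariate.

### 6.2 Conclusion

Pooling gives mixing the efficiency guarantee that no single mixing proportion can have. The safe pools are exactly the fair games started at or below the treated fraction, and the ladder is the best of them at every size. In each safe pool the intermediate mixtures cancel, leaving a logistic fit that places extra weight on the controls. That extra weight is the source of the guarantee.

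## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

Chehab, O., Hyvärinen, A. and Risteski, A. (2023). Provable benefits of annealing for estimating normalizing constants: importance sampling, noise-contrastive estimation, and beyond. *NeurIPS*.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96, 187–199.

Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must*. McGraw-Hill.

Fithian, W. and Hastie, T. (2013). Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics* 7, 1917–1939.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

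Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20, 25–46.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. *Journal of the Royal Statistical Society B* 76, 243–263.

Jang, J., Kim, S. and Lee, K. (2024). Mixing samples to address weak overlap in causal inference. arXiv:2411.10801.

Katsumata, H. (2020). Navigated weighting to improve inverse probability weighting for missing data problems and causal inference. arXiv:2005.10998.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* 113, 390–400.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research* 8, 761–773.

Plaud, R., Perez-Lebel, A., Saillenfest, A., Bonald, T., Le Morvan, M., Varoquaux, G. and Labeau, M. (2026). Tailoring strictly proper scoring rules for downstream tasks: an application to causal inference. arXiv:2606.03332.

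Rhodes, B., Xu, K. and Gutmann, M. U. (2020). Telescoping density-ratio estimation. *NeurIPS*.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. *Biometrika* 99, 439–456.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika* 97, 661–682.

Topsøe, F. (2000). Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory* 46, 1602–1609.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. *Annals of Statistics* 47, 965–993.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference* 5(1).

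## Supplementary Materials

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The argument is standard M-estimation. Write $D=D_{\beta_0}$, so that $E[D\mid X]=0$ and $E[D^2\mid X]=r$. By the growth and moment conditions, the summand of (1) and its first derivatives have square-integrable envelopes near $(\beta_0,\pi)$.

At $\beta_0$, the expected derivative in the treated fraction vanishes because $E[D\mid X]=0$. The expected derivative in $\beta$ is $-\pi A$, where $A=E_1[kXX^T]$ is positive definite. The uniform law of large numbers and the inverse function theorem give consistent roots. A Taylor expansion shows that any such roots satisfy
$$\hat\beta-\beta_0=(\pi A)^{-1}N^{-1}\sum_ik(r_i)D_iX_i+o_p(N^{-1/2}).$$

Let $\mu_z=E_1Y(z)$. We have $E[(1-Z)r]=\pi$ and $E[(1-Z)r(Y-\mu_0)X]=\pi E_1[mX]$. Also $\ell_k=X^TA^{-1}E_1[mX]$. Expanding (2) therefore gives the influence function
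$$\pi^{-1}\{Z(Y-\mu_1)-(1-Z)r(Y-\mu_0)-Dk\ell_k\}=\psi^*+\pi^{-1}Dg_k,$$
where
$$\psi^*=\pi^{-1}\{Z(Y-m_0-\tau)-(1-Z)r(Y-m_0)\}.$$
The variance of $\psi^*$ is $V^*$. The second term has variance $\pi^{-2}E[rg_k^2]=\Delta(k)$, since $r=e(1+r)$. Their covariance is $\pi^{-1}E_1[(m_1-m_0-\tau)g_k]$, which vanishes because $m_1-m_0-\tau\in\mathcal L$. Note that linearity was needed only for $m_1-m_0$. ∎

**Proof of Lemma 2.** Let $w=r_\beta/\rho$ and $\Lambda(\theta)=\int\log n_\theta\,d\hat H_\theta$. We have $1-e^*_\beta=(1-\pi)n_{\theta_0}/n_{\bar\theta}$ and $\pi\hat H_{\theta_1}+(1-\pi)\hat H_{\theta_0}=\hat H_{\bar\theta}$. Hence
$$L_{\theta_1,\theta_0}=\text{constant}+\pi\Lambda(\theta_1)+(1-\pi)\Lambda(\theta_0)-\Lambda(\bar\theta).$$
Using $\theta w/n_\theta=1-(1-\theta)/n_\theta$ in the treated part of the integral,
$$\nabla_\beta\Lambda(\theta)=\theta\int X\,d\hat H_1-\int G_\theta X\,d\hat H_1+\int wG_\theta X\,d\hat H_0 .$$
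Since $\rho(N-N_1)=N_1$, the last two terms sum to $-N_1^{-1}\sum_iG_\theta(r_{\beta,i})D_{\beta,i}X_i$. The first term is linear in $\theta$ and cancels from $\nabla L$. This proves the first equality in (4).

For $w\neq1$, the function $\theta\mapsto G_\theta+w(w-1)^{-2}/n_\theta$ is affine. Moreover,
$$\frac{\pi}{n_{\theta_1}}+\frac{1-\pi}{n_{\theta_0}}-\frac1{n_{\bar\theta}}=\frac{\pi(1-\pi)(\theta_1-\theta_0)^2(w-1)^2}{n_{\theta_0}n_{\bar\theta}n_{\theta_1}}.$$
This gives the second equality, and the case $w=1$ follows by continuity. ∎

### B. Proof of Theorem 1

For a pool and $\theta\in(0,1)$, define
$$\mathrm{out}(\theta)=\sum_{j:\bar\theta_j=\theta}\lambda_j,\qquad \mathrm{in}(\theta)=\pi\sum_{j:\theta_{1j}=\theta}\lambda_j+(1-\pi)\sum_{j:\theta_{0j}=\theta}\lambda_j .$$
We have $G_0=G_1=0$. For $\theta\in(0,1)$, we have $G_\theta=\theta b_\theta/(r+b_\theta)$ with $b_\theta=\rho(1-\theta)/\theta$. By (4), the kernel of the pool is the finite sum
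$$k(r)=\sum_{\theta\in(0,1)}\{\mathrm{out}(\theta)-\mathrm{in}(\theta)\}\frac{\theta b_\theta}{r+b_\theta}. \tag{7}$$

Consider a game. Heads strictly increases the fortune, so any $|S|$ consecutive heads end play. The expected duration is therefore finite. For its pool, $\mathrm{out}(\theta)$ is the expected number of visits to $\theta$, and $\mathrm{in}(\theta)$ is the expected number of arrivals there after a toss. Thus
$$\mathrm{out}(\theta)-\mathrm{in}(\theta)=1\{\theta=p\}, \tag{8}$$
and (7) equals $pb/(r+b)$. By Lemma 2, the pooled log-likelihood and (5) have the same gradient, which proves the identity.

Conversely, suppose $1/k$ is affine. The rational function $k$ is then nonzero and has at most one pole. The poles $-b_\theta$ in (7) are distinct, so exactly one coefficient is nonzero, say the one at $p$. It is positive because $k>0$. After rescaling the weights, (8) holds.

Let $S=\{\theta:\mathrm{out}(\theta)>0\}$. By (8), $S$ contains $p$ and every $\theta_{0j}$ or $\theta_{1j}$ that lies in $(0,1)$. At $\theta\in S$, play each pair $j$ with $\bar\theta_j=\theta$ with probability $\lambda_j/\mathrm{out}(\theta)$. This defines a game. Let $P$ be its transition matrix restricted to $S$. Play ends from every state, so $P$ has spectral radius less than one.

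In row-vector form, (8) reads $\mathrm{out}=1_p+\mathrm{out}\,P$. Hence $\mathrm{out}=1_p\sum_{n\ge0}P^n$, the vector of expected numbers of visits. Pair $j$ is therefore played $\lambda_j$ times on average. ∎

### C. Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** Consider the Hilbert space
$$\mathcal H=\{f(X):E_1[(1+r)f^2]<\infty,\ E_1[fX]=0\},\qquad\langle f,f'\rangle=E_1[(1+r)ff'].$$
Define the bounded self-adjoint operator $T$ on $\mathcal H$ by
$$\langle Tf,f'\rangle=E_1[ff']=E_1[(1+r)(1-e)ff'].$$
Its spectrum lies between the essential infimum and supremum of $1-e$. Since $0<e<1$, neither 0 nor 1 is an eigenvalue.

Write $g^{(b)}\in\mathcal H$ for the residual in (3) with kernel $k_b$. Both $(r+b)(m-g^{(b)})$ and $m$ belong to $\mathcal L$. So for every $f\in\mathcal H$,
$$E_1[(r+b)g^{(b)}f]=E_1[(r+b)mf]=E_1[rmf]. \tag{9}$$
The right side does not depend on $b$. Comparing with $b=1$ yields
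$$\{I+(b-1)T\}g^{(b)}=g^{(1)}.$$
The operator on the left is injective for all $b\ge0$. If $g^{(1)}=0$, then every $g^{(b)}$ is zero and (6) is trivial. Otherwise (6) follows from the spectral theorem, with $\mu$ the spectral measure of $T$ at $g^{(1)}/\|g^{(1)}\|$.

Strict monotonicity is immediate from (6), and the limit follows by dominated convergence. Finally, $g^{(1)}=0$ if and only if $(1+r)m\in\mathcal L$, that is, $rm\in\mathcal L$. ∎

**Proof of Theorem 3.** A design with $m=0$ shows that $R(k)\ge1$ for every kernel. For $k=k_\infty$ we have $g_k=0$. For finite $b$, the integrand in (6) is at most $\max\{1,b^{-2}\}$. This proves the upper bounds.

For the lower bounds we specify the treated law $P_1$ of $X=(1,U,W)$. We set $r=\exp(U)$ and ensure that $E_1[1/r]=1/\rho$. Taking the control law to be $(\rho/r)P_1$ and $P(Z=1)=\pi$ gives a design with odds $r$.

Let $Y(1)=Y(0)=W+\sigma\varepsilon$, with $\varepsilon$ an independent standard normal variable. Then $V^*=\sigma^2\pi^{-2}E[r]$, while $\Delta$ does not depend on $\sigma$. Letting $\sigma\to0$ shows that $R(k)\ge\Delta(k)/\Delta_{IPW}$ whenever $\Delta(k)>0$.

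*Case 1: $1/k$ is not affine.* Choose a compact interval $I$, with $\log\rho$ in its interior, such that $1/k$ is not affine on $\exp(I)$. The kernel of a pool is rational, so in that case any such interval will do. Give $U$ an exponentially tilted uniform law on $I$, with the tilt chosen so that $E_1[1/r]=1/\rho$. Put
$$u^*=\frac{E_1[U/(1+r)]}{E_1[1/(1+r)]},\qquad W=\frac{U-u^*}{1+r}.$$
Then $u^*$ is interior to $I$, the functions $1,U,W$ are linearly independent, and $m=W$. Since $(1+r)m\in\mathcal L$, we have $\Delta_{IPW}=0$.

Suppose that $\Delta(k)=0$ as well. By continuity,
$$W=k(r)\{c_0+c_1(U-u^*)+c_2W\}$$
throughout $I$, for some constants $c_0,c_1,c_2$. Setting $U=u^*$ gives $c_0=0$. Dividing by $k(r)W$ gives $1/k(r)=c_1(1+r)+c_2$, a contradiction. Hence $\Delta(k)>0$ and $R(k)=\infty$.

*Case 2: $1/k$ is affine.* Positivity forces $k$ to be proportional to some $k_b$, and only $b<1$ remains to be treated. For small $\eta>0$, let $r$ take the values $\eta$, $2\eta$ and $r_3$ with probabilities $\eta^2$, $\eta^2$ and $1-2\eta^2$. Choose $r_3$ so that $E_1[1/r]=1/\rho$; then $r_3\to\rho$ as $\eta\to0$. Let $W=\xi\,1\{r\le2\eta\}$, with $\xi$ an independent random sign.

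By symmetry, $\ell_{k_1}$ is a multiple of $W$. So $g^{(1)}$ vanishes outside $\{r\le2\eta\}$, and it is nonzero because $k_1(\eta)\ne k_1(2\eta)$. Apply (9) with $f=g^{(1)}$, followed by the Cauchy–Schwarz inequality:
$$\|g^{(1)}\|^2=E_1[(r+b)g^{(b)}g^{(1)}]\le(b+2\eta)\|g^{(b)}\|\,\|g^{(1)}\|.$$
Thus $R(k_b)\ge(b+2\eta)^{-2}$, and we let $\eta\to0$.

The statements about pools follow from Theorem 1, since $b\ge1$ is equivalent to $p\le\pi$. ∎

**Nonlinear outcomes.** In Case 1, remove $W$ from $X$ but keep the same outcomes. Lemma 1 still applies, and $\Delta_{IPW}=0$. The same argument, now with $c_2=0$, shows that $\Delta(k)>0$ unless $k$ is proportional to $1/(1+r)$ on $\exp(I)$. As $I$ can be arbitrarily large, this proves the last claim of Section 3.2.

**Proof of Corollary 1.** In a one-sided game, the only pair available at fortune $\theta$ is $(\theta/\pi,0)$. Successive heads lead through $p,p/\pi,p/\pi^2,\dots$ and must end at 1. Hence $p=\pi^K$ for some $K\ge1$. The pair $(\pi^j,0)$ is played with probability $\pi^{K-1-j}$, so the pool is the ladder. Part 1 now follows from Theorem 3.

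For part 2, follow a run of heads from $p$ to 1. The fortunes increase strictly, so the pairs played are distinct and there are at most $K$ of them. Each satisfies $\theta_1\le\bar\theta/\pi$, with equality only if $\theta_0=0$. Therefore $p\ge\pi^K$, which is equivalent to $b\le B_K$. Equality requires $K$ one-sided pairs, and so the ladder. Theorem 2 gives the variance comparison.

Part 3 follows from (6), because $\mu$ is supported on $[1-\bar e,1]$. ∎

### D. Proof of Proposition 1

Normalize the kernel so that $k(\rho_0)=1$ for each $s$, and let $\nu=\rho_0k'(\rho_0)$ at treated fraction $\pi_0$. Then $(k-1)/s\to\nu U$, with an envelope $C\exp(C|U|)$. The density of the treated law relative to $N_d(0,I)$ is bounded and tends to 1.

Put $h=m-\ell_k\in\mathcal L$. Then
$$g_k=kh-(k-1)m,\qquad E_1[khX]=E_1[(k-1)mX].$$
Let $\tilde m=\gamma_1U+\gamma_2^TW$. By dominated convergence, $h/s$ tends to the Gaussian least-squares projection of $\nu U\tilde m$ onto $\mathcal L$, which is the constant $\nu\gamma_1$. Thus $g_k/s\to-\nu(U\tilde m-\gamma_1)$, and
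$$\Delta(k)/s^2\to\nu^2\pi_0^{-1}(1+\rho_0)(2\gamma_1^2+|\gamma_2|^2).$$
For IPW, $\nu=-\pi_0$. By (4), a single pair has $\nu=1-\theta_0-\bar\theta-\theta_1$, which is $(1+\pi_0)\delta-\pi_0$ for MIPW. For the ladder, $\nu=-\rho_0/(\rho_0+B_K)=-\pi_0^K$. ∎

### E. Proof of Theorem 4

Throughout, $s$ is large, and the positive constants $c$ and $C$ depend only on $u_0$ and $d$.

**Step 1: a formula for the excess variance.** Let $\bar u=E_1U$, which converges as $s\to\infty$. Under the treated law, $W$ remains standard normal and independent of $U$. Hence $\ell_k=\gamma_1(\alpha_0+\alpha_1U)+\alpha_2\gamma_2^TW$, where
$$E\big[ek(\alpha_0+\alpha_1U)(1,U)\big]=E\big[e(U-\bar u)(1,U)\big],\qquad\alpha_2=\frac{E[e]}{E[ek]}. \tag{10}$$
Weighting the normal law by $r$ shifts $U$ by $s$. Let $\zeta\sim N(0,1)$, and let $\|\cdot\|$ now denote its $L^2$ norm. Then $\Delta(k)=\pi^{-2}E[r]\,Q(k)$, where
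$$Q(k)=\gamma_1^2\big\|s+\zeta-\bar u-k\cdot\{\alpha_0+\alpha_1(s+\zeta)\}\big\|^2+|\gamma_2|^2\|1-\alpha_2k\|^2. \tag{11}$$
In (11), the kernel is evaluated at $r=\exp\{s(s+\zeta-u_0)\}$. Define
$$M=\gamma_1^2\{(s-\bar u)^2+1\}+|\gamma_2|^2,$$
which is the value of (11) with the terms involving $k$ deleted.

**Step 2: standard IPW.** For $k=1-e$,
$$E[rk^2\ell_k^2]=E[e(1-e)\ell_k^2]=a^TA^{-1}a,$$
where $a=E[emX]$ and $A=E[e(1-e)XX^T]$. We have $e(1-e)\ge c$ on $\{|U-u_0|\le1/s\}$, so the least eigenvalue of $A$ is at least $cs^{-3}$. Also $|a|^2\le CM$ and $E[r]=\exp(s^2/2-su_0)$. The triangle inequality gives
$$|Q(k_1)^{1/2}-M^{1/2}|\le(Cs^3M/E[r])^{1/2}.$$
In particular,
$$Q(k_1)=M\{1+O(1/s)\}. \tag{12}$$

**Step 3: one mixed sample.** We claim that for the kernel $\kappa$ of any pair and any affine function $\ell$ of $\zeta$,
$$E[(1+|\zeta|)\,\kappa\,|\ell|]\le Cs^{-1/2}\|\kappa\ell\|. \tag{13}$$
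Let $I=[-s/4,s/4]$. The contribution of $\zeta\notin I$ satisfies (13) by the Cauchy–Schwarz inequality and the Gaussian tail bound.

On $I$ we have $w=r/\rho\ge1$. Hence
$$\max(1,\theta w)\le n_\theta\le2\max(1,\theta w),\qquad\pi n_{\theta_1}\le n_{\bar\theta}\le n_{\theta_1}.$$
By (4), a constant multiple of $\kappa$ is therefore within fixed factors of
$$\frac{w}{\max(1,\theta_1w)^2\max(1,\theta_0w)}.$$
As a function of $\zeta$, the logarithm of this expression has slope $s$ to the left of its peak, and slope $-s$ or $-2s$ to the right. Let $\zeta_1$ be its maximizer on $I$, and put $y=\zeta-\zeta_1$. Since (13) is homogeneous in $\kappa$, we may rescale so that
$$c\exp(-2s|y|)\le\kappa\le C\exp(-s|y|)\quad\text{on }I.$$

Let $\phi$ be the standard normal density. On $I$, we have $|\log\{\phi(\zeta)/\phi(\zeta_1)\}|\le s|y|/4$. Put $L=|\ell(\zeta_1)|+|\ell'|/s$, so that $|\ell|\le L(1+s|y|)$. The contribution of $I$ to the left side of (13) is at most
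$$CL(1+|\zeta_1|)\phi(\zeta_1)\int(1+|y|)(1+s|y|)\exp(-3s|y|/4)\,dy\le CL(1+|\zeta_1|)\phi(\zeta_1)/s.$$
On the other hand, $I$ contains an interval of length $1/s$ with endpoint $\zeta_1$. Integrating over it gives $\|\kappa\ell\|^2\ge cL^2\phi(\zeta_1)/s$. Since $(1+|\zeta_1|)\phi(\zeta_1)^{1/2}$ is bounded, (13) follows.

**Step 4: proof of part 1.** Let $k=\sum_{j=1}^J\lambda_j\kappa_j$, and let $f$ and $\ell$ be affine in $\zeta$. Because $|f|\le(1+|\zeta|)\|f\|$, (13) gives
$$|E[fk\ell]|\le Cs^{-1/2}\|f\|\sum_j\lambda_j\|\kappa_j\ell\|\le C(J/s)^{1/2}\|f\|\,\|k\ell\|.$$
The last step uses $\sum_j\lambda_j^2\|\kappa_j\ell\|^2\le\|k\ell\|^2$, which holds because the $\kappa_j$ are positive. Consequently,
$$\|f-k\ell\|^2\ge(1-CJ/s)\|f\|^2.$$
Applying this to both terms of (11) gives $Q(k)\ge(1-CJ/s)M$. Together with (12), this proves part 1.

**Step 5: proof of part 3.** Normalize $k=b/(r+b)\le1$. At each fixed $U$, we have $k\to1$, and $e\to1\{U>u_0\}$ almost surely. Dominated convergence in (10) shows that $\alpha_0$ converges and that $\alpha_1,\alpha_2\to1$.

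At $U=s+\zeta$, we have $\log(r/b)=s(\zeta-z)+o(s)$, so $k\to1\{\zeta<z\}$ almost surely. Dominated convergence in (11) gives $Q(k)/M\to P(\zeta>z)$. With (12), this is the stated limit.

A safe pool with at most $(1-\epsilon)J_s$ pairs has $\log b\le(1-\epsilon/2)s^2$ for large $s$, by Corollary 1. A ladder of depth at least $(1+\epsilon)J_s$ has $\log b\ge(1+\epsilon/2)s^2$. By monotonicity in $b$ (Theorem 2), we may compare with any fixed $z$. Letting $z\to-\infty$ and $z\to\infty$, respectively, gives the two consequences.

**Step 6: proof of part 2.** With weight $\pi^{-j-1}$, the pair $(\pi^j,0)$ contributes the kernel
$$\frac{B_{j+1}}{r+B_{j+1}}-\frac{B_j}{r+B_j},\qquad B_0=0.$$
Fix $t>0$ and put $h=\log(1/\pi)$. Pool these pairs over $0\le j<K_1$ and $K_2\le j<K_3$, where
$$K_1=\Big\lceil\frac{ts}{h}\Big\rceil,\qquad K_2=\Big\lceil\frac{s(s-u_0)-ts}{h}\Big\rceil,\qquad K_3=\Big\lceil\frac{s(s-u_0)+ts}{h}\Big\rceil.$$
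This uses at most $3ts/h+2=O(s)$ pairs. The resulting kernel is part of a positive telescoping sum with total 1, so $0<k\le1$.

We have $\log B_j=jh+O(1)$ for $j\ge1$. Therefore, almost surely, $k\to1\{U<u_0+t\}$ at fixed $U$, and $k\to1\{|\zeta|<t\}$ at $U=s+\zeta$. By dominated convergence, the coefficients in (10) tend to limits $\alpha_i(t)$. These solve (10) with $e$ replaced by $1\{U>u_0\}$ and $ek$ by $1\{u_0<U<u_0+t\}$. Hence $\alpha_1(t),\alpha_2(t)\to1$ as $t\to\infty$.

By (11) and (12),
$$\limsup_{s\to\infty}\frac{\Delta}{\Delta_{IPW}}\le\max_{i=1,2}\big\|1-\alpha_i(t)1\{|\zeta|<t\}\big\|^2.$$
The right side is at most $\epsilon$ when $t$ is large enough. ∎
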